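# The edge-based sum of squares hierarchy localizes random sensor networks at polynomial order

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nie's sparse sum of squares (SOS) relaxation for sensor network localization keeps one moment matrix for each measured pair of sensors. We study the hierarchy obtained by raising the order of these matrices. The network has $n$ uniformly random sensors in $[0,1]^d$ with $d\ge2$, a fixed set of interior anchors not lying in a hyperplane, and exact distances up to a radio range $r$. If $r$ exceeds $n^{-1/d}$ by a suitable power of $\log n$, we prove that with high probability the relaxation of order $n^{50}$ has the true locations as its only solution. Up to the power of the logarithm, no method works at a smaller range. We also prove that polynomial order is necessary when $n^{-1/d}\le r\le n^{-2/(2d+1)-\delta}$ for a fixed $\delta>0$. In that case, with high probability, the relative interior solutions of every order up to $n^{\delta/3}$ violate the flat extension condition at every sensor.

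**Key words:** sensor network localization, sum of squares, sparse moment relaxation, flat extension, random geometric graph, finite convergence.

## 1 Introduction

In sensor network localization one must recover points $p_1,\dots,p_n\in\mathbb R^d$, the sensors, from some of their distances to one another and to known points $a_1,\dots,a_m$, the anchors. In the standard random model the sensors are uniform in a cube, and a distance is measured when it is at most $r$. Isolated sensors appear when $r$ is a small multiple of $(\log n/n)^{1/d}$. At a large multiple of this range, lateration and the full semidefinite (SDP) relaxation both succeed [1, 7, 13].

The full SDP has one large matrix variable. Relaxations with one small block per edge were therefore introduced, including the second-order cone relaxation [15], the edge-based SDP [18], and the sparse SOS relaxation of Nie [11]. Gouveia and Pong [4] showed that Nie's relaxation is stronger than the edge-based SDP. Nie located hundreds of random sensors with only four anchors. His recovery theorem assumes that the computed moment matrices satisfy the *flat extension condition*, and he asked what this condition means geometrically.

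General theory does not say whether the condition holds, even at high order. The convergence theorem for sparse moment relaxations [9] needs the running intersection property, which the edges of a graph with cycles do not have. Without it, sparse relaxations can fail [12]. Recent extraction results [14] assume a regularity property of the optimal blocks. Lateration from the anchors does not help either, because for small $r$ no sensor sees two anchors. At infinite order, the relaxation only asks for a probability distribution for each sensor, such that neighboring distributions can be coupled at the measured distance. These are the consistency conditions underlying belief propagation for localization [6]. They do not require a joint distribution on even one triangle.

The main contribution of this paper is to show that these conditions nevertheless determine the network, and to bound the order at which they do so. Consider the random model with $d\ge 2$, exact distances, and fixed interior anchors not lying in a hyperplane. Let $q^*$ be the least order at which the true locations are the only solution. With probability tending to one:

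* if $r\ge(\log n)^{8d+57}n^{-1/d}$, then $q^*\le n^{50}$;
* if $n^{-1/d}\le r\le n^{-2/(2d+1)-\delta}$ for a fixed $\delta>0$, then $q^*>n^{\delta/3}$.

In the plane this gives $q^*=n^{\Theta(1)}$ for $r=n^{-\gamma}$ and every $2/5<\gamma<1/2$. The upper bound describes the power of the hierarchy, and is not meant as a practical algorithm.

We write $|\cdot|$ for the Euclidean norm, $B(x,\rho)$ for a closed ball, $t_\pm=\max(\pm t,0)$, and $\nu(f)=\int f\,d\nu$. The centered Gaussian density with covariance $A$ is $\gamma_A$, and $A\bullet B=\operatorname{trace}(A^TB)$. Constants $c,C>0$ and implied constants depend only on $d$ and the anchors, and $n$ is always large. "With high probability" means with probability tending to one.

Section 2 defines the hierarchy and the model. Section 3 proves the upper bound, Section 4 proves the lower bound, and Section 5 concludes.

## 2 The edge-based SOS hierarchy

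### 2.1. The relaxations

Let $\mathcal A$ and $\mathcal B$ be the sets of measured sensor–sensor and sensor–anchor pairs. Put
$$g_{ij}=|x_i-x_j|^2-|p_i-p_j|^2,\qquad \bar g_{ik}=|x_i-a_k|^2-|p_i-a_k|^2 .$$
A *solution of order* $q\ge2$ is a family of linear functionals on polynomials of degree at most $2q$. There is one functional $L_i$ in the variable $x_i$ for each sensor, and one functional $L_{ij}$ in $(x_i,x_j)$ for each $(i,j)\in\mathcal A$. They satisfy the following conditions.

1. Each functional $L$ has $L(1)=1$, and $L(P^2)\ge0$ for $\deg P\le q$.
2. $L_{ij}$ restricts to $L_i$ and to $L_j$.
3. $L_{ij}(g_{ij}P)=0$ for $(i,j)\in\mathcal A$, and $L_i(\bar g_{ik}P)=0$ for $(i,k)\in\mathcal B$, whenever $\deg P\le2q-2$.

This is the sparse moment relaxation [9, 17] with the edges as blocks. For $q=2$, the Cauchy–Schwarz inequality makes condition 3 equivalent to $L_{ij}(g_{ij}^2)=L_i(\bar g_{ik}^2)=0$. So the solutions of order two are the optimal solutions of Nie's program [11, (3.10)–(3.12)].

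We call order $q$ *exact* if evaluation at the true locations is its only solution. All moment matrices then have rank one. The least exact order is $q^*$.

Let $M_t(L_i)$ be the moment matrix indexed by monomials of degree at most $t$. The flat extension condition holds at sensor $i$ if $\operatorname{rank}M_t(L_i)=\operatorname{rank}M_{t+1}(L_i)$ for some $t<q$.

In the proofs we use the displacements $u_i=x_i-p_i$ and the edge vectors $e_{ij}=p_j-p_i$. Thus
$$g_{ij}(u_i,u_j)=2e_{ij}\cdot(u_j-u_i)+|u_j-u_i|^2. \tag{2.1}$$

### 2.2. The random model

**Assumption 2.1.** The dimension $d\ge2$ is fixed and $\Omega=[0,1]^d$. The anchors are fixed distinct interior points of $\Omega$, not all in one hyperplane. The sensors are independent and uniform in $\Omega$. The sets $\mathcal A$ and $\mathcal B$ consist of all pairs at distance at most $r=r(n)$, and the distances are exact.

We use three classical facts about a polynomial $P$ of degree at most $M$; see [2]. On a unit cube or ball, Markov's inequality gives $\sup|\nabla P|\le CM^2\sup|P|$. Consequently $\sup|P|$ is at most $CM^{2d}$ times the mean of $|P|$, and the same holds on a sphere. Finally, dilating a ball by a factor $t\ge1$ multiplies $\sup|P|$ by at most $(t+\sqrt{t^2-1})^M$.

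## 3 Exactness at polynomial order

**Theorem 3.1.** *Under Assumption 2.1, let $r\ge(\log n)^{8d+57}n^{-1/d}$. With high probability, every order $q\ge n^{50}$ is exact.*

A solution restricts to a solution for any smaller range. So we may take
$$\Lambda=\lceil(\log n)^4\rceil,\qquad h=1/\lfloor n^{1/d}\Lambda^{-2d-4}\rfloor,\qquad r=\Lambda^{10}h .$$
Note that $1/r=o(\sqrt n)$. By a union bound, with high probability every axis-parallel cube of side $\Lambda n^{-1/d}$ in $\Omega$ contains a sensor. We assume this event, and use no further randomness.

Fix a solution of order $q\ge n^{50}$, and put
$$N_i=L_i(|u_i|^2),\quad N=\max_iN_i,\quad v_i=-L_i(u_i),\quad W_{ij}=L_{ij}(|u_j-u_i|^2).$$
On the measured pairs, conditions 1–3 give
$$2e_{ij}\cdot(v_j-v_i)=W_{ij}\le4N,\qquad 2(p_i-a_k)\cdot v_i=N_i,\qquad |\sqrt{N_i}-\sqrt{N_j}|\le\sqrt{W_{ij}}. \tag{3.1}$$

Our aim is $N=0$. We first show that $N_i$ is much smaller than $N$ on one ball. We then carry this bound to every sensor along straight lines.

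A quantity is *negligible* if it is at most $e^{-c(\log n)^3}N$ in absolute value. We write $X\preccurlyeq Y$ if $X\le Y$ up to a negligible term. Multiplication by $\exp(O(\log^2n))$ preserves negligibility.

### 3.1. Cubature and a priori bounds

Divide $\Omega$ into cubes of side $h$, called *cells*. The next lemma uses the duality argument for positive quadrature on scattered points, as in [10].

**Lemma 3.2.** *There are weights $w_i\ge n^{-2}$ such that $\sum_{p_i\in Q}w_iP(p_i)=\int_QP$ for every cell $Q$ and every polynomial $P$ of degree at most $2\Lambda$.*

*Proof.* Suppose that $\sup_Q|P|=1$ and that $P\ge0$ at the sensors in $Q$. Markov's inequality gives $P\ge-C\Lambda^{-2d-1}$ on $Q$, while the mean of $|P|$ is at least $c\Lambda^{-2d}$. Hence
$$\int_QP\ge c\Lambda^{-2d}h^d\ge n^{-1}\ge n^{-2}\sum_{p_i\in Q}P(p_i).$$
By Farkas' lemma, the functional $P\mapsto\int_QP-n^{-2}\sum_{p_i\in Q}P(p_i)$ is a nonnegative combination of evaluations at these sensors. ∎

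Thus $\sum_iw_i=1$. If a function is within $\varepsilon$ of such a polynomial on a cell, its cubature error there is at most $2\varepsilon h^d$. By Cauchy's estimates, a Gaussian with height at most one and covariance at least $(\Lambda h)^2I$ is within $e^{-\Lambda}$ of a polynomial of degree $\Lambda$ on each cell.

**Lemma 3.3.** *There is a constant $R_0\ge1$ such that $|L_{ij}(z^\alpha)|\le n^2NR_0^{|\alpha|}$ for every edge and every monomial in $z=(u_i,u_j)$ with $1\le|\alpha|\le2q$.*

*Proof.* Let $X$ be a coordinate of $u_i$, and $Y$ the same coordinate of $u_j-u_i$. The identity
$$4|e_{ij}|^2-|u_j-u_i|^2=|u_j-u_i+2e_{ij}|^2-2g_{ij}$$
gives $L_{ij}(Y^{2l})\le4N(2r)^{2l-2}$ for $1\le l\le q$. The binary form $(1+r)^{2l}X^{2l}+(1+1/r)^{2l}Y^{2l}-(X+Y)^{2l}$ is nonnegative, hence SOS. Therefore
$$L_{ij}((X+Y)^{2l})\le(1+r)^{2l}L_{ij}(X^{2l})+4^{2l}N/r^2 .$$
The same argument applies to an anchor edge, with $X=0$. Every sensor is $O(1/r)$ edges from an anchor. So the $2l$-th moment of every coordinate is at most $Cr^{-3}NR_0^{2l}$.

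The arithmetic–geometric mean form $\sum_b\alpha_bz_b^{2l}-2l\,z^\alpha$, with $|\alpha|=2l$, is SOS [5]. This gives the bound for squares of monomials, and Cauchy–Schwarz gives it for all $|\alpha|\ge2$.

For $|\alpha|=1$, consider a cube of diameter $r$ in $\Omega$. Its sensors are pairwise adjacent, and $d+1$ of them form a simplex of inradius at least $cr$. By (3.1), the affine interpolant of $v$ on this simplex has symmetric gradient $O(N/r^2)$. So $v$ is within $O(N/r)$ of an infinitesimal rigid motion at these $d+1$ sensors. By (3.1) again, the same holds at all sensors of the cube.

Chaining $O(1/r)$ overlapping cubes gives one infinitesimal rigid motion $\varrho$ with $v_i=\varrho(p_i)+O(N/r^3)$ for all $i$. Since $(p_i-a_k)\cdot\varrho(p_i)=(p_i-a_k)\cdot\varrho(a_k)$, the anchor equations give $\varrho(a_k)=O(N/r^3)$. The anchors span affinely, so $\varrho=O(N/r^3)$ on $\Omega$. ∎

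### 3.2. A ball of accurately located sensors

Choose $d+1$ affinely independent anchors, let $o$ be their barycenter, and put $\rho=\Lambda^{-2}$. The next proof is an approximate form of Connelly's spider web argument [3], in which positive tensions in equilibrium pin a framework.

**Lemma 3.4.** *If $p_i\in B(o,\rho)$, then $N_i\le n^{O(1)}e^{-\Lambda}N$.*

*Proof.* In this proof $\mathcal E$ denotes any term of size at most $n^{O(1)}e^{-\Lambda}N$. Put
$$\alpha=\frac1{\log n},\quad t_0=\frac r{2\sqrt d},\quad\sigma(t)=\rho t^{1+\alpha},\quad\sigma_0^2=\alpha\,\sigma(t_0)^2,\quad\theta=\frac{\alpha\rho^2}{100d},$$
and define $V_A(x)=\sum_iw_i\gamma_A(x-p_i)v_i$. Differentiation gives
$$A\bullet\nabla V_A(x)=\sum_iw_i\gamma_A(x-p_i)\,(p_i-x)\cdot v_i. \tag{3.2}$$

Let $\frac12\theta\sigma_0^2I\preceq A\preceq\sigma_0^2I$, so that $A\succeq(\Lambda h)^2I$. Let $x$ stay a fixed distance from $\partial\Omega$. By cubature, the weights $w_i\gamma_A(x-p_i)$ have sum $1$ and mean $x$, up to $n^{O(1)}e^{-\Lambda}$. Symmetrize (3.2), and use (3.1) and Lemma 3.3. Pairs at distance more than $r$ contribute only $\mathcal E$, so
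$$A\bullet\nabla V_A(x)=\tfrac14\sum w_iw_j\gamma_A(x-p_i)\gamma_A(x-p_j)W_{ij}+\mathcal E, \tag{3.3}$$
where the sum is over ordered adjacent pairs.

Let $V=V_{\sigma_0^2I}$ and $D=\operatorname{div}V$. By (3.3), $D\ge0$ up to $\mathcal E$. Next take $A=\frac12\sigma_0^2(\zeta\zeta^T+\theta I)$ with $|\zeta|=1$, and convolve (3.3) with $\gamma_{\sigma_0^2I-A}$. This shows that the quadratic form
$$Q_x(\zeta)=\zeta^T\nabla V(x)\zeta+\theta|\zeta|^2D(x)$$
is positive semidefinite up to $\mathcal E$. Its trace is $(1+d\theta)D(x)$.

Let $\xi$ be a standard Gaussian vector. For each chosen anchor $a$ and $t_0\le t\le1$, put
$$Z=a+t(o-a)+\sigma(t)\xi,\qquad\Phi_a(t)=\mathbb E[\dot Z\cdot V(Z)].$$
Gaussian integration by parts gives
$$\Phi_a'=\mathbb E\big[Q_Z(\dot Z)+(\sigma\sigma''-\theta|\dot Z|^2)D(Z)\big].$$
The event $|\xi|>\Lambda$ contributes $\mathcal E$. Outside it, $|\dot Z-(o-a)|\le2/\Lambda$. Also $\sigma\sigma''\ge e^{-2}\alpha\rho^2$, so there $\sigma\sigma''-\theta|\dot Z|^2\ge\theta$.

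For $t\ge1-\Lambda^{-3}$, the density of $Z$ on $B(o,\rho\Lambda/2)$ is at least a constant times that of $o+\rho\xi$. The vectors $o-a$ span $\mathbb R^d$. So at each point $x$ of this ball, the sum over $a$ of the corresponding values $Q_x(\dot Z)$ is at least $cD(x)$, up to $\mathcal E$. Therefore
$$\sum_a\big(\Phi_a(1)-\Phi_a(t_0)\big)\ge c\Lambda^{-3}\,\mathbb ED(o+\rho\xi)+\theta\sum_a\int_{t_0}^1\mathbb ED(Z)\,dt+\mathcal E. \tag{3.4}$$

Since $\sum_a(o-a)=0$, we have $\sum_a\Phi_a(1)=(d+1)(1+\alpha)\Lambda^{-4}\,\mathbb ED(o+\rho\xi)$. The first term on the right of (3.4) absorbs this.

At the other end, put $b=a+t_0(o-a)$ and $A=(\sigma(t_0)^2+\sigma_0^2)I=t_0\sigma(t_0)\sigma'(t_0)I$. Then $|b-a|\le r/2$, and (3.1) and (3.2) give
$$t_0\Phi_a(t_0)=\sum_iw_i\gamma_A(b-p_i)(p_i-a)\cdot v_i=\tfrac12\sum_{|p_i-a|\le r}w_i\gamma_A(b-p_i)N_i+\mathcal E .$$

Both this sum and the integrals in (3.4) are nonnegative up to $\mathcal E$. So (3.4) forces each of them to be $\mathcal E$. In particular $N_i=\mathcal E$ for sensors within $\sigma_0$ of $b$. By (3.3) and $w_i\ge n^{-2}$, also $W_{ij}=\mathcal E$ whenever $p_i,p_j$ are within $\sigma_0$ of a common point of the tube
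$$\bigcup_{t_0\le t\le1}B\big(a+t(o-a),\sigma(t)\big).$$
A chain of at most $n$ such edges joins a sensor near $b$ to any sensor in $B(o,\rho)$. The last inequality in (3.1) finishes the proof. ∎

### 3.3. From moments to measures

We now smooth the functionals with a kernel that is a square, as in the kernel method for SOS bounds [8]. Here we need every error to be proportional to $N$. Put $\eta=n^{-20}$.

**Lemma 3.5.** *There are a constant $R$ and measures $\nu_i$ on $\{y\in\mathbb R^d:\eta\le|y|\le R\}$, of mass at most $n^{O(1)}N$, with the following properties.*

*(a) For $\omega\ge\eta$, we have $L_i(|u_i|^4)\preccurlyeq C\omega^2n^2N+R^4\nu_i\{|y|\ge\omega\}$.*

*(b) Let $(i,j)\in\mathcal A$. Let $f,f'$ be Borel functions that vanish for $|y|<\eta$ and are bounded by $n^{O(1)}$ on $B(0,R)$. If $f'(y')\le f(y)$ whenever $|g_{ij}(y,y')|\le\eta$, then $\nu_j(f')\preccurlyeq\nu_i(f)$.*

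*(c) If $p_i\in B(o,\rho)$, the mass of $\nu_i$ is negligible.*

*Proof.* Let $L$ be $L_i$ or $L_{ij}$, with $d'=d$ or $2d$ variables. For a real entire function $F=\sum F_\alpha z^\alpha$, put
$$\|F\|=\sum|F_\alpha|(2R_0)^{|\alpha|},\qquad L^\circ(F)=\sum_{1\le|\alpha|\le2q}F_\alpha L(z^\alpha).$$
The norm is submultiplicative, and $|L^\circ(F)|\le n^2N\|F\|$ by Lemma 3.3. Write $F=F(0)+F_1+F_2$, where $F_1$ contains the terms of degree $1,\dots,q$. Then $L(F_1^2)\ge0$, and all terms of $2F_1F_2+F_2^2$ have degree above $q$. Hence
$$L^\circ(F^2)\ge2F(0)L^\circ(F)-2^{-q}n^2N\|F\|^2. \tag{3.5}$$

Define $\varphi_t(y)=L^\circ(\gamma_{t^2I}(\cdot-y))$, and take $F=\gamma_{t^2I}(\cdot-y)^{1/2}$. Direct calculation gives
$$\|F\|^2\le t^{-d'}e^{(C-|y|^2)/4t^2},\qquad 2F(0)L^\circ(F)=2^{1+d'/2}e^{-|y|^2/4t^2}\varphi_{\sqrt2t}(y).$$
Let $s=n^{-21}$ and $b(t)=\sup_ye^{|y|^2/4t^2}\varphi_t(y)_-$. For $1\le t\le2$ we have $b(t)\le Cn^2N$. For $s\le t\le1$, (3.5) and $q\ge n^{50}$ give $b(t)\le2^{1+d'/2}b(\sqrt2t)+n^2N$. By iteration,
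$$\varphi_s(y)_-\le Cn^2Ns^{-d'-2}e^{-|y|^2/4s^2}. \tag{3.6}$$
So the negative part of $\varphi_s$ has negligible mass on $|y|\ge\eta$. For a large constant $R$, the bound on $\|F\|^2$ also makes $\int_{|y|>R}|y|^4|\varphi_s|$ negligible.

Write $\varphi_i$ and $\varphi_{ij}$ for the functions $\varphi_s$ obtained from $L_i$ and $L_{ij}$. The marginals of $\varphi_{ij}$ are $\varphi_i$ and $\varphi_j$. For polynomials $P$ we have $\int P\varphi_s=L^\circ(\gamma_{s^2I}*P)$. Let $\nu_i$ have density $(\varphi_i)_+$ on $\eta\le|y|\le R$.

Since $\int|y|^2\varphi_i=N_i$, (3.6) gives $\int|y|^2(\varphi_i)_+\le Cn^2N$. This bounds the mass of $\nu_i$. Together with $L_i(|u_i|^4)\le\int|y|^4\varphi_i$, it proves (a).

For (b), let $l=\lceil\log^2n\rceil$ and $g=g_{ij}$. Modulo $g$, the polynomial $\gamma_{s^2I}*g^{2l}$ equals $\mathbb E(g(z+s\xi)-g(z))^{2l}$, whose norm is at most $(Csl)^{2l}$. Condition 3, $g(0)=0$ and (3.6) therefore give
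$$\int g^{2l}(\varphi_{ij})_+\le Cn^2Ns^{-2}(Csl)^{2l}.$$
As $s/\eta=1/n$, the mass of $(\varphi_{ij})_+$ on $\{|g|>\eta\}$ is negligible. Now integrate $f'(y')-f(y)$ against $\varphi_{ij}$ over $|y|,|y'|\le R$. The integrand vanishes for $|(y,y')|<\eta$ and is nonpositive on $\{|g|\le\eta\}$. This proves (b).

For (c), the polynomial $\gamma_{s^2I}*|y|^{2l}$ has norm at most $C^l$ and has no linear terms. By Cauchy–Schwarz, $|L_i(u_i^\alpha)|\le(n^2NN_i)^{1/2}R_0^{|\alpha|}$ for $2\le|\alpha|\le2l$. With (3.6), this gives
$$\nu_i(1)\preccurlyeq(C/\eta)^{2l}(n^2NN_i)^{1/2}.$$
The first factor is $\exp(O(\log^3n))$, so Lemma 3.4 makes the right side negligible. ∎

### 3.4. Propagation along lines

Fix a sensor $p_*\notin B(o,\rho)$ and a point $z\in B(o,\rho/2)$. Put
$$T=\lceil2|p_*-z|/r\rceil\le3\sqrt d/r,\qquad e_0=(p_*-z)/T,\qquad\beta=\Lambda^{-4}.$$
Then $r/3\le|e_0|\le r/2$. For $t=0,\dots,T$ define
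$$S_t(x,e)=\exp\Big(-\frac{|x-te-z|^2+|e-e_0|^2/r^2}{2\beta^2}\Big).$$
This weight moves along lines, in the sense that $S_{t+1}(x+e,e)=S_t(x,e)$. As a function of $e$, it is a Gaussian of width comparable to $\beta r=\Lambda^6h$.

Call $(x,e)$ *active at time $t$* if $S_t(x,e)\ge e^{-\Lambda^2/2}$. In that case $|x-te-z|\le\rho/\Lambda$ and $|e-e_0|\le r\rho/\Lambda$.

**Lemma 3.6.** *Let $\delta\ge0$. Let $F_{i,t}(e)$ be nonnegative functions, bounded by $n^{O(1)}N$ for $|e|\le\sqrt d$, with these properties.*

*(i) $F_{i,0}$ is negligible when $p_i\in B(o,\rho)$.*

*(ii) $F_{j,t+1}(e_{ij})\preccurlyeq F_{i,t}(e_{ij})+\delta$ when $(p_i,e_{ij})$ is active at time $t<T$.*

*(iii) For $f=S_t(p_i,\cdot)F_{i,t}$ and either sign,*
$$\Big|\sum_jw_jf(\pm(p_j-p_i))-\int_\Omega f(\pm(x-p_i))\,dx\Big|\preccurlyeq r\int_{|e|\le r}f .$$

*Then the mean of $F_{*,T}$ over $B(e_0,\beta r)$ is $\preccurlyeq n^4\delta$.*

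*Proof.* Put $I_t=\sum_iw_i\int_{|e|\le r}S_t(p_i,e)F_{i,t}(e)\,de$. Inactive pairs contribute negligibly to every sum and integral below. In particular $I_0$ is negligible, by (i).

Multiply (ii) by $w_iw_jS_t(p_i,e_{ij})=w_iw_jS_{t+1}(p_j,e_{ij})$ and sum. Apply (iii) to the sum over $j$ on the right, and to the sum over $i$ on the left. If $(p_j,e)$ is active at time $t+1$, then $p_j-(t+1)e\in\Omega$, so $p_j-e\in\Omega$ by convexity. Hence the boundary removes no active pair on the left. We obtain
$$(1-r)I_{t+1}\preccurlyeq(1+r)I_t+\delta .$$
Since $Tr=O(1)$, this gives $I_T\preccurlyeq CT\delta$. Finally, $w_*\ge n^{-2}$, and $S_T(p_*,\cdot)\ge c$ on $B(e_0,\beta r)$, a ball of volume at least $1/n$. ∎

We apply this lemma three times. The first application restricts the direction of a displacement. Call $y$ *inward* at $p_i$ if $(p_i-o)\cdot y\le-\rho|y|/4$. Call it *stray* if it is not inward and $|y|\ge n^{-18}$.

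**Lemma 3.7.** *For every $i$, the stray vectors have negligible $\nu_i$-measure.*

*Proof.* By Lemma 3.5(c), it suffices to treat $p_*$. Let $K=\lceil\log n\rceil$ and
$$F_{i,t}(e)=\int\big(e\cdot y-(t+1)\eta\big)_+^K\,d\nu_i(y).$$
Condition (i) follows from Lemma 3.5(c). If $|g_{ij}(y,y')|\le\eta$, then $e_{ij}\cdot y'\le e_{ij}\cdot y+\eta$ by (2.1). So Lemma 3.5(b) gives (ii) with $\delta=0$.

For (iii), fix $y$ and regard the cells as subsets of $e$-space. On a cell that misses the hyperplane $e\cdot y=(t+1)\eta$, the integrand is a Gaussian times a polynomial of degree at most $K$. These cells, and the cells without active points, give total error $n^{O(1)}e^{-\Lambda}$.

On any other cell $Q$, the integrand is at most $(\sqrt d\,h|y|)^K\sup_QS_t$. Translate $Q$ by $\Lambda^2h\,y/|y|$. The translate lies in $|e|\le r$. Near an active point, the $e$-gradient of $\log S_t$ is $O(\Lambda^{-5}/h)$. So the integrand on the translate is at least $c(\Lambda^2h|y|/2)^K\sup_QS_t$. The translates have disjoint interiors. Hence the error from these cells is at most $C(2\sqrt d/\Lambda^2)^K\le r$ times the integral over $|e|\le r$. Integration in $y$ proves (iii).

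The function $F_{*,T}$ is convex, so Lemma 3.6 makes $F_{*,T}(e_0)$ negligible. Since $\eta^{-K}=\exp(O(\log^2n))$ and $T(T+2)\le n$, we get
$$\nu_*\{(p_*-z)\cdot y\ge n\eta\}\preccurlyeq0 .$$
Let $z$ run through a $\rho/8$-net of $B(o,\rho/2)$ of bounded size. For a stray $y$, the net point nearest to $o-\rho y/(2|y|)$ satisfies $(p_*-z)\cdot y\ge\rho|y|/8\ge n\eta$. ∎

The second application uses the equality in the distance constraints. By (2.1), a small inward displacement changes its component along an outgoing edge only to second order. So a small displacement cannot be created along such an edge.

**Lemma 3.8.** *For every $i$, the measure $\nu_i\{|y|\ge n^{-15}\}$ is negligible.*

*Proof.* Take $z=o$ and $\kappa=\rho r/(15\sqrt d)$. If $(p_i,e)$ is active at time $t$ and $y$ is inward at $p_i$, then $-te\cdot y\ge\rho|y|/5$. Hence
$$-e\cdot y\ge\kappa|y|. \tag{3.7}$$

Choose a nondecreasing function $\chi$, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$, with $|\chi^{(k)}|\le(C\Lambda)^k$ for $k\le\Lambda+1$. A step function convolved with $\Lambda+2$ uniform densities of width $1/(\Lambda+2)$ will do. Put
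$$\lambda_t=n^{-16}(1+r)^t,\qquad\mu_t=\frac{\kappa^2}{40}(1+r)^{-t},\qquad G_t(\sigma)=\chi(\sigma/\lambda_t)\big(1-\chi(\sigma/\mu_t)\big),$$
and $F_{i,t}(e)=\int G_t(-e\cdot y)\,d\nu_i(y)$. Condition (i) again follows from Lemma 3.5(c).

For (ii), let $e=e_{ij}$ be active. Suppose that $|g_{ij}(y,y')|\le\eta$, that $y$ is not stray at $p_i$, and that $y'$ is not stray at $p_j$. Put $\sigma=-e\cdot y$ and $\sigma'=-e\cdot y'$. By (2.1),
$$\big|\sigma'-\sigma-\tfrac12|y'-y|^2\big|\le\eta .$$
We claim that $G_{t+1}(\sigma')\le G_t(\sigma)$. We may assume $\lambda_{t+1}<\sigma'<\kappa^2/20$, since otherwise the left side vanishes. Then $\sigma\le(1+r)\sigma'$, so $\sigma/\mu_t\le\sigma'/\mu_{t+1}$. This compares the second factors.

Each of $y,y'$ is either inward or shorter than $n^{-18}$. So (3.7) gives $|y'-y|\le3\sigma'/\kappa$, and
$$\sigma\ge\sigma'-\frac{9\sigma'^2}{2\kappa^2}-\eta .$$
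If $\sigma'\ge4\lambda_{t+1}$, this yields $\sigma\ge\sigma'/2\ge2\lambda_t$. Otherwise it yields $\sigma\ge\sigma'/(1+r)$, because $\kappa^2\ge1/n$. In both cases $\chi(\sigma/\lambda_t)\ge\chi(\sigma'/\lambda_{t+1})$, which proves the claim.

Thus, whenever $|g_{ij}(y,y')|\le\eta$,
$$G_{t+1}(-e\cdot y')-\mathbf 1[y'\text{ stray}]\le G_t(-e\cdot y)+\mathbf 1[y\text{ stray}].$$
Lemmas 3.5(b) and 3.7 give (ii) with $\delta=0$.

For (iii), stray vectors contribute negligibly, and vectors shorter than $n^{-18}$ contribute nothing. Let $y$ be inward, and consider a cell with an active point. By (3.7), $-e\cdot y$ varies on this cell by a relative amount $O(h/\kappa)=O(\Lambda^{-8})$. So each factor of $G_t(-e\cdot y)$ is either constant there, or has an argument varying by $O(\Lambda^{-8})$. At most one factor is nonconstant. By Taylor's theorem, $G_t(-e\cdot y)$ is within $e^{-\Lambda}$ of a polynomial of degree $\Lambda$ on the cell. This proves (iii).

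Put $\varpi=\mu_T/r$, which is comparable to $\Lambda^6h$. If $y$ is inward at $p_*$ and $n^{-15}\le|y|\le\varpi$, then (3.7) gives $G_T(-e\cdot y)=1$ on $B(e_0,\beta r)$. Lemmas 3.5(c), 3.6 and 3.7 now show that
$$\nu_i\{n^{-15}\le|y|\le\varpi\}\preccurlyeq0\qquad\text{for all }i. \tag{3.8}$$

Longer displacements cannot cross this gap along a short edge. Indeed, if $|e_{ij}|\le h$ and $|g_{ij}(y,y')|\le\eta$, then $|y'-y|\le2h+\sqrt\eta\le\varpi/2$. By Lemma 3.5(b) and (3.8),
$$\nu_j\{|y|>\varpi\}\preccurlyeq\nu_i\{|y|>\varpi/2\}\preccurlyeq\nu_i\{|y|>\varpi\}.$$
Every sensor is joined to $B(o,\rho)$ by at most $n$ such edges. Lemma 3.5(c) completes the proof. ∎

### 3.5. Proof of exactness

*Proof of Theorem 3.1.* Lemmas 3.5(a) and 3.8 give $L_i(|u_i|^4)\le Cn^{-28}N$. Apply Lemma 3.6 with $F_{i,t}(e)=L_i((e\cdot u_i)^2)$. Condition (i) is Lemma 3.4, and (iii) holds because these functions are quadratic polynomials. For (ii), use (2.1) and Cauchy–Schwarz:
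$$F_{j,t+1}(e_{ij})-F_{i,t}(e_{ij})=-\tfrac12L_{ij}\big(|u_j-u_i|^2\,e_{ij}\cdot(u_i+u_j)\big)\le Cn^{-14}N .$$
Here we also used that $8|u_i|^4+8|u_j|^4-|u_j-u_i|^4$ is SOS.

By convexity, $F_{*,T}(e_0)\le Cn^{-10}N$. Multiplying by $T^2$ gives
$$L_*\big(((p_*-z)\cdot u_*)^2\big)\le Cn^{-9}N\qquad\text{for every }z\in B(o,\rho/2).$$
Comparing $z=o$ with its translates by $\rho/2$ along the coordinate axes gives $N_*\le C\rho^{-2}n^{-9}N$. Together with Lemma 3.4, this shows $N\le N/2$. So $N=0$.

By Lemma 3.3, every $L_i$ is evaluation at $p_i$. The arithmetic–geometric mean and Cauchy–Schwarz step of that lemma then makes every $L_{ij}$ a point evaluation. This includes the edges discarded when we reduced $r$. ∎

The theorem has a geometric consequence that does not mention polynomials. A *finite cover* of the network replaces every sensor by the same number of copies, and every edge of $\mathcal A$ by a perfect matching between copies. Lengths are inherited, and each copy keeps its anchor edges. The link between covers and locally consistent distributions is familiar from graphical models [16].

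**Corollary 3.9.** *Under the hypotheses of Theorem 3.1, the following holds with high probability. Suppose that probability measures $\pi_i$ on $\mathbb R^d$ satisfy the anchor constraints almost surely, and that adjacent measures admit couplings at the measured distance. Then $\pi_i$ is the point mass at $p_i$ for every $i$. In particular, every finite cover has exactly one realization in $\mathbb R^d$.*

*Proof.* Every sensor is connected to an anchor, so the supports are bounded. The measures and couplings therefore define a solution of every order. For a realization of a cover, take the empirical measures of the copies. ∎

## 4 Lower bound for the order

**Theorem 4.1.** *Under Assumption 2.1, suppose that $q=q(n)\ge2$ and*
$$nr^d\ge1,\qquad(q\log n)^{14}\,n^2r^{2d+1}\le1. \tag{4.1}$$
*With high probability, every solution in the relative interior of the set of solutions of order $q$ violates the flat extension condition at every sensor. Moreover $q^*>q$.*

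We build a false solution from two kinds of measures. The first rotates the network about an anchor. The second folds it along the level sets of a function, with exponentially growing mass. The mass is able to grow because only finitely many moments are compared.

Throughout this section,
$$K=\lceil\log n\rceil,\qquad\ell=(qK)^7r.$$
By (4.1), $n^{-1/d}\le r\le(q\log n)^{-14}$.

### 4.1. A test for one edge

All measures below are finite and compactly supported. We use displacement coordinates unless stated otherwise.

Call $(\nu_i,\nu_j)$ *compatible* if some measure on $\{g_{ij}=0\}$ has marginals with the same moments of degrees $1,\dots,2q$ as $\nu_i$ and $\nu_j$. Masses are not compared. Sums of compatible pairs are compatible.

A *test pair* consists of polynomials $f,f'$ of degree at most $2q$ that vanish at $0$ and satisfy $f(u)\ge f'(u')$ on $\{g_{ij}=0\}$. Let $\|(f,f')\|$ be the larger of their sup norms on $B(0,2\sqrt d)$. We say that $(\nu_i,\nu_j)$ has *margin* $\varepsilon$ if
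$$\nu_i(f)-\nu_j(f')\ge\varepsilon\|(f,f')\|\qquad\text{for all test pairs.}$$

A compatible pair has margin $0$. Conversely, a pair with positive margin is compatible. To see this, note that the moment vectors of measures on $\{g_{ij}=0\}$ form a convex cone, whose dual is given by the test pairs. A vector that is positive on every nonzero element of the dual lies in the interior of the cone.

### 4.2. Rotations about an anchor

Fix an anchor $a$. Let $\Theta$ be uniform on the unit sphere, and let $\Xi\in[r,4r]$ be independent of it, with density proportional to $\Xi^{d-1}$. Let $A_i^a$ be the law of the displacement corresponding to
$$x_i=a+\min(|p_i-a|,\Xi)\,\Theta .$$
If $|p_i-a|\le r$, this measure satisfies the constraint of anchor $a$.

**Lemma 4.2.** *The pair $(A_i^a,A_j^a)$ is compatible on every edge. If $|p_i-a|,|p_j-a|\ge4r$ and $|e_{ij}|\ge n^{-2}$, it has margin $n^{-Cq}$.*

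*Proof.* Use the same $\Xi$ at both ends. The two radii differ by at most $|e_{ij}|$, and their sum is at least $|e_{ij}|$. So they form a triangle with $|e_{ij}|$. A uniformly random rotation of this triangle about $a$ is the required coupling.

For the margin, use the coordinates $x$. Both measures are now uniform on the shell $r\le|x-a|\le4r$. Let $x$ be uniform on $2r\le|x-a|\le3r$, and symmetrize the law of $(x,x+|e_{ij}|\Theta)$. Its marginal is rotation invariant, and is at most a constant times the uniform measure on the larger shell. Subtract a small fixed multiple of it. The remainder can be coupled to itself as in the first paragraph. Therefore
$$X:=A_i^a(f)-A_j^a(f')\ge c\,\mathbb E\big[f(x)-f'(x+|e_{ij}|\Theta)\big].$$

The integrand is a polynomial of degree at most $2q$ in $(x,\Theta)$, nonnegative for $|\Theta|=1$. The inequalities of Section 2.2 give $|f(x)-f'(x')|\le n^{Cq}X$ whenever $x$ lies in a large fixed ball and $|x-x'|=|e_{ij}|$. Since $d\ge2$, any point of that ball can be reached from $p_i$ by $O(n^2)$ steps of length $|e_{ij}|$, with either parity. As $f$ vanishes at $p_i$, we obtain $\|(f,f')\|\le n^{Cq}X$. ∎

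### 4.3. Folds with growing mass

Choose orthonormal coordinates $(x',x_d)$ in which the anchors have distinct projections $a_k'$. Choose a polynomial $H$ whose graph $x_d=H(x')$ contains all anchors. For a constant $M\ge1$, put
$$\psi_\pm(x)=M\Big(\pm\big(x_d-H(x')\big)+\prod_k|x'-a_k'|^2\Big)-1,\qquad\Psi=\max(\psi_+,\psi_-).$$
Then $|\nabla\psi_\pm|\ge1$, and $\Psi$ attains its minimum $-1$ exactly at the anchors. Fix $M$ so large that $\{x\in\Omega:\Psi\le2\}$ is covered by disjoint closed balls $U_k$ centered at the anchors.

Put $\tau=c_0/(nr^{d-1})$. Call an edge *level* if $\psi_+$ or $\psi_-$ changes along it by at most $\tau$. The connected components of the graph of level edges are called *clusters*.

For a small constant $c_0$, a random sensor forms a level edge with any given point with probability at most $e^{-3}/n$. The expected number of trees on $K$ sensors made of level edges is then at most
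$$\binom nKK^{K-2}(e^{-3}/n)^{K-1}=o(1).$$
So we may assume that all clusters have fewer than $K$ sensors.

Fix $\psi\in\{\psi_+,\psi_-\}$ and put $\tau'=\tau/(4K)$. Sort each cluster by the value of $\psi$, and cut it at every gap larger than $\tau'$. Call the pieces *groups*. Choose one sensor in each group, and let $\hat p_i$ be the one chosen in the group of $i$. Then $|\hat p_i-p_i|\le Kr$ and $|\psi(\hat p_i)-\psi(p_i)|\le K\tau'$.

Orient an edge between different groups so that $\Delta=\psi(p_j)-\psi(p_i)>0$. Then
$$\Delta>\tau',\qquad\Delta/(3K)\le\psi(\hat p_j)-\psi(\hat p_i)\le3K\Delta. \tag{4.2}$$
Indeed, the two differences of $\psi$ differ by at most $2K\tau'=\tau/2$. Within a cluster both exceed $\tau'$, and between clusters $\Delta>\tau$.

Put $b_i=\nabla\psi(\hat p_i)$. Let $\beta_i$ be the uniform probability measure on the segment $\{-sb_i:0\le s\le\ell\}$, plus $\epsilon$ times the uniform probability measure on $B(-\ell b_i/2,\ell r)$. The number $\epsilon=n^{-O(1)}$ is chosen below. Define
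$$m_i=\exp\big(\psi(\hat p_i)/(K^2\ell)\big),\qquad B_i=m_i\beta_i .$$

**Lemma 4.3.** *The pair $(B_i,B_j)$ is compatible on every edge. Between different groups it has margin $n^{-Cq}\min(m_i,m_j)$.*

*Proof.* Within a group the two measures coincide, and $u'=u$ is a coupling.

Between groups, use the orientation in (4.2). Put $e=e_{ij}$ and $J=2e\cdot b_j/|b_j|^2$. We have $e\cdot b_j=\Delta+O(Kr^2)$, and $Kr^2=o(\tau')$ by (4.1). So $J$ is comparable to $\Delta$.

Let $u=-sb_i+\zeta$, with $0\le s\le\ell$ and $|\zeta|\le\ell r$. We look for a partner $u'=-(s+t)b_j$. Put $k=s(b_i-b_j)-\zeta$, so that $|k|=O(K\ell r)$. The equation $g_{ij}(u,u')=0$ reads
$$|b_j|^2t^2-2t(e+k)\cdot b_j+2e\cdot k+|k|^2=0 .$$
Put $\vartheta=K\ell r^2/\tau'^2$. By (4.1), $\vartheta=O(q^{-7}K^{-4})$. After the substitution $t=J\tilde t$, the equation becomes $\tilde t^{\,2}-(1+O(\vartheta))\tilde t+O(\vartheta)=0$. So it has two real roots,
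$$t=O(\vartheta)J\qquad\text{and}\qquad t=(1+O(\vartheta))J. \tag{4.3}$$
The second root is the fold.

For a test pair put $F(s)=f(-sb_i)$, $G(s)=f'(-sb_j)$ and $P=\max_{[0,\ell]}|G'|$. With $\zeta=0$, we have $F(s)\ge G(s+t)$ for both roots. By Section 2.2, $|G''|\le Cq^2P/\ell$ within $O(r)$ of $[0,\ell]$. Hence
$$F(s)-G(s)\ge J\,G'(s)_+-C(\vartheta+q^2r/\ell)JP. \tag{4.4}$$

Write $m_j/m_i=1+\lambda$. By (4.2), $cJ/K^3\le\lambda\ell\le J/2$. Let $\langle\cdot\rangle$ denote the mean over $[0,\ell]$, and put $X=\langle F\rangle-(1+\lambda)\langle G\rangle$. Since $G(0)=0$, we have $\langle G\rangle=\ell\langle(1-s/\ell)G'\rangle$. So (4.4) gives
$$X\ge\lambda\ell\,\big\langle(1-s/\ell)|G'|\big\rangle-C(\vartheta+q^2r/\ell)JP\ge cK^{-3}q^{-4}JP .$$
The last step uses that $|G'|\ge P/2$ on an interval of length $c\ell/q^2$.

Thus $P\le n^CX$. On $[0,\ell]$ we have $|G|\le P$ and $F\ge-CP$, and also $\langle F\rangle\le X+2P$. By Section 2.2, it follows that
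$$|F|,|G|\le n^{C_1}X\quad\text{on }[0,\ell]$$
for a constant $C_1$.

By the first root in (4.3), every point of the small ball of sensor $i$ has a partner on the segment of sensor $j$. So $f\ge-n^{C_1}X$ on that ball. The same quadratic calculation with $i$ and $j$ exchanged gives $f'\le n^{C_1}X$ on the ball of sensor $j$.

Let $Y$ be the sum of the means of $|f|$ and $|f'|$ over their respective balls. With $\epsilon=n^{-C_1}/6$, we obtain
$$\beta_i(f)-(1+\lambda)\beta_j(f')\ge X+\epsilon(Y-6n^{C_1}X)=\epsilon Y\ge n^{-Cq}\|(f,f')\|.$$
The last inequality again follows from Section 2.2. Multiply by $m_i$. ∎

### 4.4. Joining the pieces

*Proof of Theorem 4.1.* Let $B_i^\pm$ be the measures constructed from $\psi_\pm$. Choose one sensor $p^\circ$ in each cluster. For each $i$ in that cluster, let $\nu_i$ be the sum of

* $A_i^{a_k}$, if $p^\circ\in U_k$ and $\Psi(p^\circ)\le1$;
* $B_i^++B_i^-$, if $\Psi(p^\circ)\ge-1/2$.

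Every sensor receives at least one of these terms. A neighbor of $a_k$ receives only $A_i^{a_k}$, so the anchor constraints hold.

An edge whose ends receive the same types of terms is compatible, by Lemmas 4.2 and 4.3. Any other edge joins different clusters, so its length is at least $c\tau\ge n^{-2}$. The chosen sensors of these clusters are $O(Kr)=o(1)$ apart. Note also that $1/(K^2\ell)\ge cq^7K^5$, which is much larger than $q\log n$. There are two cases.

If the $B$ terms occur at one end only, then $\Psi=-1/2+o(1)$ there. Both ends carry the same type of $A$ term and are farther than $4r$ from its anchor. This term has margin $n^{-Cq}$. The unmatched mass is at most $4\exp(-1/(4K^2\ell))$, so the total margin is positive.

If an $A$ term occurs at one end only, then $\Psi=1+o(1)$ there. One of the two $B$ pairs has margin $n^{-Cq}\exp(1/(2K^2\ell))$, and the other has margin $0$. The unmatched mass is $1$, so the total margin is again positive.

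Thus every edge is compatible. Multiply all vertex and edge measures by one small positive number, and add atoms at zero displacement to make them probability measures. Their moments form a solution $L$ of order $q$. Every $L_i$ comes from a measure whose support contains a sphere or a ball. This solution remains nontrivial when truncated to a lower order, so $q^*>q$.

Now let $\tilde L$ be a relative interior solution. Then $\tilde L_i(P^2)=0$ implies $L_i(P^2)=0$. Suppose that $\operatorname{rank}M_t(\tilde L_i)=\operatorname{rank}M_{t+1}(\tilde L_i)$. Then every monomial of degree $t+1$ agrees, on the support of our measure, with a polynomial of degree at most $t$. This forces that support to be finite, a contradiction. ∎

**Corollary 4.4.** *Under Assumption 2.1, fix $\delta>0$ and let*
$$(\log n)^{8d+57}n^{-1/d}\le r\le n^{-2/(2d+1)-\delta}.$$
*Then $n^{\delta/3}<q^*\le n^{50}$ with high probability.*

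*Proof.* We have $n^2r^{2d+1}\le n^{-5\delta}$, so (4.1) holds for all $q\le n^{\delta/3}$. The event used in Theorem 4.1 does not depend on $q$. Apply Theorems 3.1 and 4.1. ∎

**Remark 4.5.** The lower bound in this corollary needs only $r\ge n^{-1/d}$. The false solution may put very little mass away from the true locations. So Theorem 4.1 concerns exactness and flat extension, and gives no lower bound on the size of the localization error.

## 5 Conclusions

For random networks with exact distances and fixed, affinely spanning anchors, consistency along edges determines every sensor at a range within a polylogarithmic factor of the connectivity threshold. The edge-based hierarchy detects this at polynomial order, without the running intersection property.

The results also bear on Nie's question about flat extension. The networks in Corollary 4.4 are uniquely localizable, and so are all their finite covers. Their relative interior solutions still fail the flat extension condition at every sensor, up to a polynomial order. At a fixed order, therefore, the condition does not follow even from this strong form of geometric uniqueness.

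We have not optimized the exponents. The exact growth rate of $q^*$, and the behavior of the hierarchy under noisy distances, are not determined here.

## References

[1] J. Aspnes et al. A theory of network localization. *IEEE Trans. Mobile Comput.* 5 (2006).

[2] P. Borwein and T. Erdélyi. *Polynomials and Polynomial Inequalities.* Springer, 1995.

[3] R. Connelly. Rigidity and energy. *Invent. Math.* 66 (1982).

[4] J. Gouveia and T. K. Pong. Comparing SOS and SDP relaxations of sensor network localization. *Comput. Optim. Appl.* 52 (2012).

[5] A. Hurwitz. Über den Vergleich des arithmetischen und des geometrischen Mittels. *J. Reine Angew. Math.* 108 (1891).

[6] A. Ihler, J. Fisher, R. Moses and A. Willsky. Nonparametric belief propagation for self-localization of sensor networks. *IEEE J. Sel. Areas Commun.* 23 (2005).

[7] A. Javanmard and A. Montanari. Localization from incomplete noisy distance measurements. *Found. Comput. Math.* 13 (2013).

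[8] K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.* 190 (2021).

[9] J. B. Lasserre. Convergent SDP-relaxations in polynomial optimization with sparsity. *SIAM J. Optim.* 17 (2006).

[10] H. Mhaskar, F. Narcowich and J. Ward. Spherical Marcinkiewicz–Zygmund inequalities and positive quadrature. *Math. Comp.* 70 (2001).

[11] J. Nie. Sum of squares method for sensor network localization. *Comput. Optim. Appl.* 43 (2009).

[12] J. Nie and J. Demmel. Sparse SOS relaxations for minimizing functions that are summations of small polynomials. *SIAM J. Optim.* 19 (2008).

[13] D. Shamsi, N. Taheri, Z. Zhu and Y. Ye. Conditions for correct sensor network localization using SDP relaxation. arXiv:1010.2262.

[14] H. Sun. Global extendability of local atoms in sparse moment relaxations. arXiv:2610.17371.

[15] P. Tseng. Second-order cone programming relaxation of sensor network localization. *SIAM J. Optim.* 18 (2007).

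[16] P. Vontobel. Counting in graph covers: a combinatorial characterization of the Bethe entropy function. *IEEE Trans. Inform. Theory* 59 (2013).

[17] H. Waki, S. Kim, M. Kojima and M. Muramatsu. Sums of squares and semidefinite program relaxations for polynomial optimization problems with structured sparsity. *SIAM J. Optim.* 17 (2006).

[18] Z. Wang, S. Zheng, Y. Ye and S. Boyd. Further relaxations of the semidefinite programming approach to sensor network localization. *SIAM J. Optim.* 19 (2008).
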